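\documentclass[11pt,a4paper]{article}
\usepackage{natbib,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\OPT}{\textup{OPT}}
\newcommand{\opt}{\textup{opt}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Amp}{\mathsf{Amp}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Search}{\mathsf{Search}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Beating $2^n$ for Scheduling Problems with a Quantum Algorithm in Pseudo-polynomial Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
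\maketitle

\begin{abstract}
Quantum dynamic programming solves several NP-hard scheduling problems on $n$ jobs in time $1.728^n$, up to pseudo-polynomial factors. It does so by querying a table of exponential size in superposition. Without exponential memory, the known general methods, quantum or classical, have an exponential factor of at least $2^n$. We show that a quantum speed-up is possible without this memory. We give a bounded-error quantum algorithm that uses $1.8^nN^{\bigO(1)}$ gates, $N^{\bigO(1)}$ qubits and bits, and no quantum random access memory, where $N$ is the input length plus the sum of the processing times. It applies to single-machine problems with release dates, deadlines and any regular min-sum criterion, to regular min-sum problems on unrelated parallel machines, and to the permutation flowshop with a fixed number of machines. When the processing times are polynomially bounded, the space is polynomial, whatever the weights. The algorithm replaces the table by samples of optimal solutions of random sub-instances. Precedence constraints are not covered.

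\medskip
\noindent\textbf{keywords:} Quantum computing, Scheduling, Dynamic Programming, Space complexity
\end{abstract}

\section{Introduction}

Exact quantum algorithms for NP-hard problems are judged against the best classical worst-case bound. For sequencing problems, this bound usually comes from dynamic programming across the subsets and equals $\bigO^*(2^n)$, where $\bigO^*$ hides polynomial factors. \citet{Ambainis} lowered the base to $1.728$ for problems such as the Traveling Salesman Problem (TSP) and Set Cover, and \citet{Miyamoto} has since reached $1.70961$. \citet{Grange} brought the method to scheduling. Their algorithm Q-DDPAS attains the base $1.728$, up to pseudo-polynomial factors, for a large class of single-machine problems and for the 3-machine flowshop.

All these algorithms store the optimal values of exponentially many sub-instances in a quantum random access memory (QRAM), an assumption that \citet{Grange} describe as strong. They also observe that dropping the table and recursing all the way down gives no improvement over $2^n$. This recursion is the quantum version of the $4^n$ divide and conquer of \citet{GS}. Time-space tradeoffs between the two extremes are given by \citet{Caroppo} and \citet{Dallant}, but these too need exponential memory to get a base below $2$. It is therefore natural to ask whether a quantum computer with few qubits can beat dynamic programming at all. We show that it can.

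\paragraph{Scheduling problems and DPAS.}
We use the standard three-field notation, and all data are nonnegative integers. Job $j\in[n]:=\{1,\dots,n\}$ has a processing time $p_j$, and possibly a weight $w_j$, a release date $r_j$, a due date $d_j$ and a deadline $\tilde d_j$. Dynamic Programming Across the Subsets (DPAS) builds a schedule one job at a time \citep{TKindt}. It remembers the set of scheduled jobs and a \emph{state}, such as the times at which the machines become free. We consider all recurrences of this form and allow a polynomial dependence on the number of states.

For this class, inclusion-exclusion removes the exponential memory when the costs are also pseudo-polynomial, but it keeps the time $2^n$ \citep{Ploton22,Ploton23}. The recent refutation of the Exponential Time Hypothesis has led to classical subexponential algorithms for some members of the class, namely Hamiltonicity and Set Cover with sets of size $o(\log n)$ \citep{KKN,CMZ}. However, the class also contains Set Cover with sets of arbitrary size, for which no classical base below $2$ is known, even with exponential memory \citep{CMZ}.

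\paragraph{Our contributions.}
We give an algorithm, Q-Fingerprint, that solves every such recurrence with $1.8^nN^{\bigO(1)}$ gates and $N^{\bigO(1)}$ qubits, where $N$ bounds the input size and the number of states (Theorem~\ref{thm:main}). It works in the ordinary circuit model. To our knowledge, it is the first algorithm for this class with a base below $2$ and no exponential memory. It covers five of the six problems treated by \citet{Grange}, and its complexity depends on the weights only through their bit length. Table~\ref{tab} compares it with earlier methods.

\begin{table}[ht]
\small\centering
\begin{tabular}{||l c c c||}
\hline
Algorithm & Model & Time & Memory\\
\hline\hline
DPAS & classical & $2^n$ & $2^n$\\
\hline
Inclusion-exclusion \citep{Ploton22} & classical & $2^n$ & $1$\\
\hline
Divide and conquer with quantum search & quantum circuit & $2^n$ & $1$\\
\hline
Q-DDPAS \citep{Grange} & quantum, QRAM & $1.728^n$ & $1.728^n$\\
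\hline
Q-Fingerprint (this paper) & quantum circuit & $1.8^n$ & $1$\\
\hline
\end{tabular}
\caption{Exponential factors of the worst-case time and memory.}
\label{tab}
\end{table}

The result has three limits. The base is larger than what exponential QRAM allows. The degree of the polynomial in $N$ is a large absolute constant. Finally, the sixth problem of \citet{Grange}, $1|prec|\sum w_jC_j$, is not covered.

The idea is to cut the schedule into blocks of $\bigO(\log N)$ jobs and to look at optimal solutions of \emph{random} sub-instances, which we compute recursively. If every block of the optimal schedule occurs often in these solutions, sampling gives a short list of candidates for each block, and such lists can be searched quickly. If some optimal block occurs rarely, we guess it and condition the samples on containing it. The guess is expensive, but it sharply lowers the probability of the conditioning event. That probability cannot become too small, because any set of optimal blocks is itself the optimal solution of a sub-instance. So the guessing stops early. Both the guesses and the conditioning admit a quadratic quantum speed-up, and only the short lists are stored.

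The closest earlier ideas are the sparsification lemmas of \citet{CMZ} and \citet{KKN}. From them we take the observation that a part of a unique optimum is determined by its union, and its use in a fingerprint argument in the style of \citet{KW}. They enumerate the solutions of small sub-instances and pass a sparse instance to an algebraic algorithm. Our sub-instances contain up to $38.5\%$ of the jobs and are accessed only by recursive sampling. Our fingerprint may have linear size, and we balance its cost against the sampling and against the search in the lists. The nesting of quantum searches goes back to \citet{Cerf}.

\paragraph{Structure of the paper.}
Section~\ref{sec:dpas} defines the problems, states the main theorem and reduces it to a partition problem. Section~\ref{sec:finger} proves that a good fingerprint exists. Section~\ref{sec:algo} describes and analyzes the algorithm. Section~\ref{sec:app} applies it to scheduling problems. The numerical bounds are proved in Appendix~\ref{app}. Throughout, $\log$ is the binary logarithm and $H$ is the binary entropy.

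\section{State-based DPAS}
\label{sec:dpas}

\subsection{A scheduling example}

Consider the total weighted tardiness problem $1||\sum w_jT_j$. If the machine becomes free at time $s$, appending job $j$ costs $w_j\max(0,s+p_j-d_j)$ and leads to time $s+p_j$. Cut an optimal sequence into blocks of $k$ consecutive jobs, and suppose that we know the times $s_0=0,s_1,s_2,\dots$ between the blocks. A set of $k$ jobs can serve as block $i$ if its total processing time is $s_i-s_{i-1}$, and its cost there does not depend on the other blocks. We may thus take any collection of blocks, consecutive or not, and redistribute their jobs among them without affecting the rest. This is the only structure that we use.

\subsection{General formulation of the recurrence}

\begin{property}[State-based DPAS]
\label{prop:state}
There are a finite set of states $\Sigma$, a state $s_0\in\Sigma$, and functions $g$ on $\Sigma\times[n]\times\Sigma$ and $h$ on $\Sigma$, with values in $\mathbb N\cup\{+\infty\}$, such that the optimal value is $\min_{s\in\Sigma}\{\OPT[[n],s]+h(s)\}$, where
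\begin{equation}
\tag{State-DPAS}\label{eq:dpas}
\OPT[J,s]=\min_{j\in J,\ s'\in\Sigma}\bigl\{\OPT[J\setminus\{j\},s']+g(s',j,s)\bigr\},
\end{equation}
with $\OPT[\emptyset,s_0]=0$ and $\OPT[\emptyset,s]=+\infty$ for $s\neq s_0$.
\end{property}

A solution is a permutation of the jobs together with a sequence of states. The states are numbered, and $g$ and $h$ are given by Boolean circuits. We let $N\geq2$ be an upper bound on $n$, on $|\Sigma|$ and on the sizes of these circuits.

\begin{theorem}
\label{thm:main}
There is a quantum algorithm that, for any instance satisfying Property~\ref{prop:state}, finds an optimal solution with probability at least $2/3$. It uses $1.8^nN^{\bigO(1)}$ classical steps and gates from a fixed universal set, $N^{\bigO(1)}$ bits and qubits, and no QRAM.
\end{theorem}

\subsection{Reduction to a partition problem}

Let $0<\delta\leq10^{-4}$ be an absolute constant, fixed in Subsection~\ref{subsec:final}. Set $k=\lceil\delta^{-2}\log N\rceil$ and $\bar q=\lceil n/k\rceil$. Then
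\begin{equation}
\label{eq:k}
N,\ \bar q,\ k\ \leq\ 2^{\delta k},\qquad 1/k\leq\delta,\qquad 2^{k}=N^{\bigO(1)}.
\end{equation}
We add dummy jobs, which cost nothing and must leave the state unchanged, so that the job set is $[k\bar q]$.

Fix states $s_1,\dots,s_{\bar q}$. For a set $X$ of $k$ jobs, let $\bar c_i(X)$ be the least cost of processing $X$ while going from $s_{i-1}$ to $s_i$. We replace $+\infty$ by an integer larger than every finite total cost. To break ties, we put
\[
c_i(X)=(\bar q+1)^{k\bar q}\,\bar c_i(X)+i\sum_{j\in X}(\bar q+1)^{j-1}.
\]
By dynamic programming on the subsets of $X$, this value is computed by a circuit of size $2^{\bigO(k)}$.

A \emph{sub-instance} is a pair $(Q,V)$ with $Q\subseteq[\bar q]$, $V\subseteq[k\bar q]$ and $|V|=k|Q|$. A \emph{partition} of it is a family $(X_i)_{i\in Q}$ of disjoint $k$-subsets of $V$, called \emph{blocks}, and its cost is $\sum_{i\in Q}c_i(X_i)$. The last $k\bar q$ digits of this cost in base $\bar q+1$ give the block of each job. Hence there is a unique cheapest partition, denoted by $\opt(Q,V)$, and it also minimizes $\sum_i\bar c_i(X_i)$.

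\begin{lemma}
\label{lem:hered}
If $(X_i^*)_{i\in Q}=\opt(Q,V)$ and $F\subseteq Q$, then $(X_i^*)_{i\in F}=\opt(F,\bigcup_{i\in F}X_i^*)$.
\end{lemma}
\begin{proof}
Otherwise, replacing these blocks by the cheaper ones would improve $\opt(Q,V)$.
\end{proof}

Sections~\ref{sec:finger} and~\ref{sec:algo} prove the next statement. There, circuits may use any one- and two-qubit gates with efficiently computable entries.

\begin{proposition}
\label{prop:opt}
If $\delta$ is small enough, there is $K=2^{\bigO(k)}$ with the following property. For all $q\leq\bar q$ and $0<\eta<1$, there is a circuit $\Opt_q$ with at most $K\,2^{1.695\,kq/2}\log(2/\eta)$ gates on $2^{\bigO(k)}$ qubits that implements
\[
|Q,V\rangle|z\rangle|0\rangle\ \mapsto\ |Q,V\rangle|z\oplus\opt(Q,V)\rangle|0\rangle
\]
for sub-instances with $|Q|=q$, and the identity for other values of the first register. The error is at most $\eta$ in norm on any superposition of these inputs.
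\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We enumerate classically the at most $N^{\bar q}\leq2^{\delta k\bar q}$ sequences $s_1,\dots,s_{\bar q}$. For each, we run $\Opt_{\bar q}$ on the whole instance with $\eta=1/20$, measure, and order each block optimally. We keep the best solution found. For the sequence of states of an optimal solution, the result is optimal with probability at least $9/10$.

Since $k\bar q<n+k$ and $1.695/2+\delta<\log1.8$, there are $1.8^nN^{\bigO(1)}$ gates in total. By the Solovay--Kitaev theorem \citep{DN}, passing to a fixed gate set with error $1/100$ per run multiplies this number by a power of its logarithm. The circuits are described by nested loops of polynomial depth, so their gates can be generated one at a time in space $N^{\bigO(1)}$.
\end{proof}

\section{Fingerprints of the optimal partition}
\label{sec:finger}

We fix a sub-instance $(Q,V)$ and write $q=|Q|$, $v=|V|=kq$ and $X^*=\opt(Q,V)$.

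\subsection{Random sub-instances}

For an integer $\ell\leq q$, consider the following experiment $\mathcal E_\ell$. Choose $I\subseteq Q$ uniformly at random, and fail if $|I|>\ell$. Otherwise, choose uniformly a set $U\subseteq V$ of $k|I|$ jobs and return $\opt(I,U)$.

For $F\subseteq Q$ with $|F|\leq\ell$, let $\Psi_\ell(F)$ be the probability that the outcome \emph{extends} $(X_i^*)_{i\in F}$. This means that $F\subseteq I$ and that block $i$ of the outcome is $X_i^*$ for all $i\in F$. The value $\Psi_\ell(F)$ is nonincreasing in $F$ and nondecreasing in $\ell$. By Lemma~\ref{lem:hered}, the single choice $I=F$, $U=\bigcup_{i\in F}X^*_i$ shows that
\begin{equation}
\label{eq:floor}
\Psi_\ell(F)\ \geq\ 2^{-q}\binom{v}{k|F|}^{-1}\ \geq\ 2^{-q-H(|F|/q)v}.
\end{equation}
In the other direction, $U$ must contain the jobs of the blocks in $F$. So if $|F|=t$, then
\begin{equation}
\label{eq:Z}
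\Psi_\ell(F)\ \leq\ Z(t,\ell):=\binom{k\ell}{kt}\Big/\binom{v}{kt}=\binom{v-kt}{k\ell-kt}\Big/\binom{v}{k\ell}.
\end{equation}

\subsection{Plans}

A plan says which blocks the algorithm guesses and how much effort each step receives. It does not say which jobs the blocks contain. To describe the cost of searching in lists of $2^{\kappa k}$ candidates per block, we put
\[
\sigma(\kappa)=\tfrac12\bigl(\kappa-\log(1-2^{-\kappa})\bigr)\qquad(\kappa\geq1).
\]

\begin{definition}[Plan]
\label{def:plan}
A \emph{plan} consists of distinct indices $i_1,\dots,i_r\in Q$, where $r\geq0$, and integers
\[
0.385q\geq\ell_0\geq\dots\geq\ell_r>r,\qquad 0\leq a_0\leq\dots\leq a_r,\qquad k\leq\lambda\leq10k,
\]
such that, with $Z_t=Z(t,\ell_t)$, we have $2^{a_t}Z_t\geq1$ for all $t$, and
\begin{align}
2a_t+\log Z_t+1.695\,k\ell_t&\leq1.6947\,v\qquad(0\leq t\leq r),\tag{P1}\label{eq:P1}\\
a_r+\sigma(\lambda/k)\,k(q-r)&\leq1.6947\,v.\tag{P2}\label{eq:P2}
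\end{align}
Let $F_t=\{i_1,\dots,i_t\}$. The plan is \emph{correct} if
\begin{align}
2^{-a_t}\leq\Psi_{\ell_t}(F_t)&<2^{1-a_t}&&(0\leq t\leq r),\tag{C1}\label{eq:C1}\\
\Psi_{\ell_r}(F_r\cup\{i\})&\geq4q\,2^{-\lambda}\,\Psi_{\ell_r}(F_r)&&(i\in Q\setminus F_r).\tag{C2}\label{eq:C2}
\end{align}
\end{definition}

We call $(X_i^*)_{i\in F_r}$ the \emph{fingerprint}. Condition~\eqref{eq:C2} says that, given the fingerprint, every other optimal block is frequent. Conditions~\eqref{eq:P1} and~\eqref{eq:P2} will bound the cost of sampling and the cost of the final search.

We name indices by their rank in $Q$, so the set of plans depends only on $q$ and $k$. A plan consists of $\bigO(q)$ integers bounded by $10v$. By~\eqref{eq:k}, it is described by $\bigO(q\log v)=\bigO(\delta v)$ bits. When listing plans, it is enough to test~\eqref{eq:P1} and~\eqref{eq:P2} with an additive tolerance of $1$, which changes the costs below by a constant factor.

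\begin{lemma}
\label{lem:plan}
If $\delta$ is small enough and $q$ exceeds an absolute constant, a correct plan exists.
\end{lemma}

The proof compares the decrease of $\Psi$ with a family of curves. Along each curve, the cost of the guesses and the cost of the final search add up to at most $61/36<1.6945$. The curves are constructed in Appendix~\ref{app}.

\begin{lemma}
\label{lem:curves}
There is a continuous function $\Phi(\gamma,\alpha)$ on $0\leq\gamma\leq\alpha\leq0.385$, concave in $\gamma$, with derivative $\kappa(\gamma,\alpha)=\partial\Phi/\partial\gamma$, such that:
\begin{enumerate}
\item[(a)] $\Phi(\alpha,\alpha)=H(\alpha)$ and $\Phi(0,0.385)<-0.01$;
\item[(b)] $1.8\leq\kappa(\gamma,\alpha)\leq9$;
\item[(c)] $\Phi(\gamma,\alpha)+(1-\gamma)\,\sigma(\kappa(\gamma,\alpha))\leq61/36$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Below, $o(1)$ tends to $0$ as $q\to\infty$, uniformly in everything else. Define $\psi_\ell(F)$ by $\Psi_\ell(F)=2^{-q-\psi_\ell(F)v}$. For $|F|\leq\ell\leq0.385q$, call the pair $(F,\ell)$ \emph{high} if
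\[
\psi_\ell(F)>\Phi(|F|/q,\ell/q).
\]
By~\eqref{eq:floor} and (a), a high pair has $\ell>|F|$. The pair $(\emptyset,\lfloor0.385q\rfloor)$ is high, by (a), the continuity of $\Phi$, and the bound $\psi_\ell(\emptyset)\geq-1/k\geq-\delta$.

\emph{Construction.} We start from $F_0=\emptyset$. Given $F_t$, let $\ell_t$ be the least $\ell$ for which $(F_t,\ell)$ is high. Put $\gamma_t=t/q$, $\alpha_t=\ell_t/q$ and $\kappa_t=\kappa(\gamma_t,\alpha_t)$. If some $i\in Q\setminus F_t$ satisfies
\[
\Psi_{\ell_t}(F_t\cup\{i\})<2^{-\kappa_tk}\,\Psi_{\ell_t}(F_t),
\]
we set $i_{t+1}=i$ and $F_{t+1}=F_t\cup\{i\}$. Otherwise we stop, with $r=t$. In the first case $t+1\leq\ell_t$, and concavity gives
\[
\psi_{\ell_t}(F_{t+1})>\Phi(\gamma_t,\alpha_t)+\kappa_t/q\geq\Phi(\gamma_{t+1},\alpha_t).
\]
So $(F_{t+1},\ell_t)$ is high. Hence $\ell_{t+1}$ exists and is at most $\ell_t$. The process stops because $t<\ell_t\leq\ell_0$ throughout.

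Set $a_t=\lceil-\log\Psi_{\ell_t}(F_t)\rceil$ and $\lambda=\lceil\kappa_rk+\log(4q)\rceil$. Then~\eqref{eq:C1} and~\eqref{eq:C2} hold. The monotonicity of $\Psi$ shows that the $a_t$ are nondecreasing, and~\eqref{eq:Z} gives $2^{a_t}Z_t\geq1$. By~\eqref{eq:k}, $\kappa_r\leq\lambda/k\leq\kappa_r+4\delta$, so $k\leq\lambda\leq10k$.

\emph{Cost.} The pair $(F_t,\ell_t-1)$ is not high, so
\[
\psi_{\ell_t}(F_t)\leq\psi_{\ell_t-1}(F_t)\leq\Phi(\gamma_t,\alpha_t-1/q).
\]
Since $\Phi$ is uniformly continuous and $q\leq\delta v$, this gives
\begin{equation}
\label{eq:at}
a_t/v\leq\Phi(\gamma_t,\alpha_t)+\delta+o(1).
\end{equation}
We have $0\leq\sigma'\leq1/2$ on $[1,\infty)$. Thus, by~\eqref{eq:at} and (c), the left side of~\eqref{eq:P2} is at most $(61/36+3\delta+o(1))v$. This proves~\eqref{eq:P2}.

For~\eqref{eq:P1}, write $\alpha=\alpha_t$ and $\tau=\alpha_t-\gamma_t$. By (a) and (b), $\Phi(\gamma_t,\alpha)\leq H(\alpha)-1.8\tau$. Apply the binomial bounds~\eqref{eq:binom} to the last expression in~\eqref{eq:Z}, with $p=2^{-3.6}$. Since $-\log(1-p)<1/8$, we get
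\[
(\log Z_t)/v\leq3.6\tau+(1-\alpha)/8-H(\alpha)+o(1).
\]
The terms in $\tau$ cancel, and the left side of~\eqref{eq:P1}, divided by $v$, is at most
\[
H(\alpha)+(1-\alpha)/8+1.695\alpha+2\delta+o(1).
\]
The sum of the first three terms increases on $[0,0.385]$ and is below $1.691$ at $0.385$. This proves~\eqref{eq:P1}.
\end{proof}

\section{Hybrid algorithm for State-based DPAS}
\label{sec:algo}

We prove Proposition~\ref{prop:opt} by induction on $q$. Until Subsection~\ref{subsec:final}, we treat $\Opt_\ell$, for $\ell\leq0.385q$, as an exact oracle, and we charge $K2^{1.695k\ell/2}$ gates for a call, where $K\geq1$. The constants hidden in $\bigO(\cdot)$ do not depend on $K$ or $\delta$, except in the base case of the induction.

\subsection{Quantum subroutines}

A \emph{trial} is a circuit that reads an input register without changing it and acts on work qubits initialized to zero. One work qubit is a flag, and the trial \emph{succeeds} if measuring the flag gives $1$. Random choices are made by rotations and measurements are deferred, so all trials are unitary. We use two known subroutines.

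\begin{definition}[Fixed-point Amplitude Amplification \citep{BHMT,YLC}]
\label{def:amp}
Let $A$ be a trial and $0<p,\varepsilon\leq1$. The trial $\Amp_{p,\varepsilon}(A)$ uses $\bigO(1)$ more qubits. It makes $\bigO(p^{-1/2}\log(2/\varepsilon))$ uses of $A$, of $A^{-1}$, and of phase shifts on the flag and on the all-zero work state. On an input where $A$ succeeds with probability at least $p$, it succeeds with probability at least $1-\varepsilon^2$, and the output distribution conditioned on success is that of $A$. On an input where $A$ never succeeds, it never succeeds.
\end{definition}

We write $\Amp_p$ when $\varepsilon=1/2$, which gives success probability at least $3/4$.

\begin{definition}[Quantum Backtracking \citep{Montanaro}]
\label{def:back}
Consider a binary backtracking tree of depth $d$, specified by a predicate that declares each node marked, dead or undecided. Given an upper bound $T$ on its number of nodes, Quantum Backtracking decides whether it has a marked node, with error probability at most $\varepsilon$. It uses $\sqrt T\,\mathrm{poly}(d)\log(2/\varepsilon)$ gates and evaluations of the predicate, and $\mathrm{poly}(d,\log(2/\varepsilon))$ qubits besides those of the predicate.
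\end{definition}

\subsection{Sampling and searching in lists}

We fix a plan. A \emph{$t$-prefix} is a family $P=(P_i)_{i\in F_t}$ of disjoint $k$-subsets of $V$. The \emph{true} $t$-prefix is $(X^*_i)_{i\in F_t}$.

\begin{lemma}
\label{lem:sample}
For $0\leq t\leq r$, there is a trial $\Sample_t$ that takes a $t$-prefix $P$, has $2^{\bigO(k)}$ qubits, and uses at most
\[
B_t=2^{\bigO(k)}\sqrt{2^{a_t}Z_t}\;K\,2^{1.695k\ell_t/2}
\]
gates. If the plan is correct and $P$ is true, it succeeds with probability at least $3/4$. Given success, its output is then distributed as the outcome of $\mathcal E_{\ell_t}$ conditioned on extending $P$.
\end{lemma}

\begin{proof}
Consider the following trial $A$. Choose $I\subseteq Q$ uniformly, and fail unless $F_t\subseteq I$ and $|I|\leq\ell_t$. Continue with probability $\binom{k|I|}{kt}/\binom{k\ell_t}{kt}$. Choose $U$ uniformly among the sets of $k|I|$ jobs of $V$ that contain all the jobs of $P$. Compute $\opt(I,U)$ by calling $\Opt_0,\dots,\Opt_{\ell_t}$, and succeed if it extends $P$.

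Each eligible pair $(I,U)$ is reached with probability
\[
2^{-q}\,\frac{\binom{k|I|}{kt}}{\binom{k\ell_t}{kt}}\binom{v-kt}{k|I|-kt}^{-1}
=\frac{1}{Z_t}\,2^{-q}\binom{v}{k|I|}^{-1},
\]
which is $1/Z_t$ times its probability in $\mathcal E_{\ell_t}$. So $A$ has the required conditional distribution. For a correct plan and the true prefix, it succeeds with probability $\Psi_{\ell_t}(F_t)/Z_t\geq p:=2^{-a_t}/Z_t$. We take $\Sample_t=\Amp_p(A)$.
\end{proof}

The next lemma searches in lists. It splits the blocks into two halves, guesses the jobs of each half, and backtracks in each half separately. The backtracking tree for the right guess may be large. But then many partial solutions lie inside that guess, which makes it easy to sample.

\begin{lemma}
\label{lem:lists}
Let $k\leq\lambda\leq10k$. Suppose that we are given a sub-instance $(Q',V')$ with $q'=|Q'|\geq2$, a threshold $\theta'$, and for each $i\in Q'$ a list $L_i$ of $2^\lambda$ entries, each a $k$-subset of $V'$ or a blank. There is a trial with $2^{\sigma(\lambda/k)kq'/2+\bigO(k)}$ gates and $2^{\bigO(k)}$ qubits that succeeds only by outputting a partition of cost at most $\theta'$. If there is such a partition $(Y_i)$ with $Y_i\in L_i$ for all $i$, it succeeds with probability at least $3/4$.
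\end{lemma}

\begin{proof}
Split $Q'$ into two ordered sets $Q_1,Q_2$ of sizes $q_1=\lfloor q'/2\rfloor$ and $q_2=\lceil q'/2\rceil$. For $b\in\{1,2\}$ and a set $U$ of $kq_b$ jobs, define a tree $\mathcal T_b(U)$. A node at depth $x\leq q_b$ is a choice of one position in each of the first $x$ lists of $Q_b$, such that the chosen entries are not blank, are pairwise disjoint, and are contained in $U$.

Suppose that $\mathcal T_b(U)$ has at most $T$ nodes. Then we can find a cheapest node at depth $q_b$, if there is one, with probability at least $9/10$ using $2^{\bigO(k)}\sqrt T$ gates. Indeed, choosing positions bit by bit makes the tree binary and enlarges it by a factor $2^{\bigO(k)}$. We apply Quantum Backtracking within a binary search on the cost, and then fix the bits of a solution one at a time. A list entry is read by scanning the whole list, so no QRAM is needed. These $2^{\bigO(k)}$ calls use $2^{\bigO(k)}$ qubits in total.

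For $b\in\{1,2\}$ and $0\leq x\leq q_b$, put
\[
D_{b,x}=2^{\lambda x}\binom{k(q'-x)}{k(q_b-x)}.
\]
By~\eqref{eq:binom} with $p=2^{-\lambda/k}$,
\begin{equation}
\label{eq:D}
D_{b,x}\leq2^{\lambda q_b}(1-p)^{-k(q'-q_b)}\leq2^{\sigma(\lambda/k)kq'+\bigO(k)}.
\end{equation}
For each integer $e$ with $1\leq2^e\leq D_{b,x}$, define a trial $A_{b,x,e}$ as follows.
\begin{enumerate}
\item Choose a uniform position in each of the first $x$ lists of $Q_b$. Fail if an entry is blank or if two entries intersect.
\item Extend their union uniformly to a set $U_b\subseteq V'$ of $kq_b$ jobs, and let $U_{3-b}=V'\setminus U_b$.
\item Search $\mathcal T_1(U_1)$ and $\mathcal T_2(U_2)$ with the bound $T=q'2^{e+1}$. Succeed if the two results form a partition of cost at most $\theta'$.
\end{enumerate}
This trial has $2^{e/2+\bigO(k)}$ gates, whether or not the bound $T$ is valid. We amplify it with parameter $2^{e-1}/D_{b,x}$, which gives $2^{\bigO(k)}\sqrt{D_{b,x}}$ gates. We do this for all $2^{\bigO(k)}$ triples $(b,x,e)$ and return any successful output. The gate bound follows from~\eqref{eq:D}.

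Now let $(Y_i)$ be as in the statement, and let $W_b=\bigcup_{i\in Q_b}Y_i$. Choose $(b,x)$ to maximize the number $R$ of nodes at depth $x$ in $\mathcal T_b(W_b)$, and let $e=\lfloor\log R\rfloor$. Steps 1 and 2 produce $U_b=W_b$ with probability exactly $R/D_{b,x}$. In particular, $2^e\leq D_{b,x}$. In that event both trees have at most $q'R\leq T$ nodes, so Step 3 succeeds with probability at least $1/2$. Hence $A_{b,x,e}$ succeeds with probability at least $2^{e-1}/D_{b,x}$, as the amplification requires.
\end{proof}

\subsection{The algorithm Q-Fingerprint}

Given a plan and a threshold $\theta$, Algorithm~\ref{alg} defines trials $\Search_r,\dots,\Search_0$. We run $\Search_0$ on the empty prefix.

\begin{algorithm}[ht]
\caption{Q-Fingerprint: the trial $\Search_t$ for a fixed plan}
\label{alg}
\KwIn{A sub-instance $(Q,V)$, a threshold $\theta$ and a $t$-prefix $P$}
\KwOut{A partition of $(Q,V)$ of cost at most $\theta$, or failure}
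\eIf{$t<r$}{
Apply $\Amp_p$ with $p=2^{-(a_{t+1}-a_t+3)}$ to the following trial\;
\Begin{
Run $\Sample_t(P)$, and fail unless it returns a partition with a block $i_{t+1}$\;
Append this block to a copy of $P$ and run $\Search_{t+1}$ on the result\;
}
}{
Run $\Sample_r(P)$ independently $2^\lambda$ times\;
For $i\in Q\setminus F_r$, let $L_i$ contain block $i$ of each sample, or a blank if there is none\;
Apply Lemma~\ref{lem:lists} to the indices and jobs outside $P$, with $\theta'=\theta-\sum_{i\in F_r}c_i(P_i)$\;
If it succeeds, return its output together with $P$\;
}
\end{algorithm}

\begin{lemma}
\label{lem:search}
For every plan, $\Search_0$ has $2^{\bigO(k)}$ qubits and at most $K\,2^{1.6947v/2+\bigO(q+k)}$ gates. If the plan is correct and $X^*$ costs at most $\theta$, it succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
\emph{Success.} We show by downward induction that $\Search_t$ succeeds on the true $t$-prefix with probability at least $1/2$.

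Let $t=r$. By Lemma~\ref{lem:sample} and~\eqref{eq:C2}, each sample puts $X_i^*$ into $L_i$ with probability at least $3q2^{-\lambda}$. So some list misses its optimal block with probability at most $qe^{-3q}<1/4$. By Lemma~\ref{lem:lists}, the success probability is at least $9/16$.

Let $t<r$. Since $\ell_{t+1}\leq\ell_t$, Lemma~\ref{lem:sample} and~\eqref{eq:C1} show that the appended block is $X^*_{i_{t+1}}$ with probability at least
\[
\frac34\cdot\frac{\Psi_{\ell_t}(F_{t+1})}{\Psi_{\ell_t}(F_t)}
\ \geq\ \frac34\cdot\frac{\Psi_{\ell_{t+1}}(F_{t+1})}{\Psi_{\ell_t}(F_t)}
\ \geq\ \frac34\cdot2^{-(a_{t+1}-a_t+1)}.
\]
In that event $\Search_{t+1}$ succeeds with probability at least $1/2$. So the inner trial succeeds with probability at least $p$, and amplification raises this to $3/4$.

\emph{Qubits.} Amplification reuses the work qubits of its trial. Each of the at most $q$ levels therefore adds $2^{\bigO(k)}$ qubits. This includes the last level, since $2^\lambda\leq2^{10k}$.

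\emph{Gates.} Let $G_t$ be the number of gates of $\Search_t$. The phase shifts and the bookkeeping take $2^{\bigO(k)}$ gates, which we absorb into $B_t$. For an absolute constant $c\geq1$ and $t<r$,
\[
G_t\leq c\,2^{(a_{t+1}-a_t)/2}(B_t+G_{t+1}),\qquad
G_r\leq2^{\bigO(k)}\bigl(B_r+2^{\sigma(\lambda/k)k(q-r)/2}\bigr).
\]
The products telescope, and we obtain
\[
G_0\leq2^{\bigO(q+k)}\Bigl(K\sum_{t=0}^r2^{(2a_t+\log Z_t+1.695k\ell_t)/2}+2^{(a_r+\sigma(\lambda/k)k(q-r))/2}\Bigr).
\]
The claim follows from~\eqref{eq:P1} and~\eqref{eq:P2}.
\end{proof}

\subsection{Closing the recursion}
\label{subsec:final}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $q_0$ be a large constant, fixed below. For $q<q_0$ there are at most $q_0^{q_0k}$ partitions. Exhaustive search then gives an exact reversible circuit of size $2^{\bigO(k)}$, and we let $K$ bound this size. Now let $q\geq q_0$.

\emph{Removing the oracles.} Each oracle call is charged at least $K$ gates. By Lemma~\ref{lem:search}, $\Search_0$ thus makes at most $2^v$ calls when $\delta$ is small and $q_0$ is large. We replace each call by the circuit given by the induction hypothesis, with error $2^{-2v}$. All calls share one set of ancillas, which is not involved in the phase shifts of $\Search_0$. Replacing the calls one at a time shows that the final state changes by at most $2^{-v}$ in norm. So the success probability in Lemma~\ref{lem:search} remains at least $1/4$, and the number of gates grows by a factor $\bigO(v)$.

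\emph{Removing the plan.} Define a trial $A$ with input $(Q,V,\theta)$. It chooses a uniform string of $\bigO(\delta v)$ bits. For each plan in turn, it runs the corresponding $\Search_0$, controlled on the string describing that plan. All plans use the same work qubits. Finally, $A$ checks exactly whether the output is a partition of cost at most $\theta$, and sets its flag accordingly.

If $\opt(Q,V)$ costs more than $\theta$, then $A$ never succeeds. Otherwise, by Lemma~\ref{lem:plan}, it succeeds with probability at least $p=2^{-\bigO(\delta v)}$. Put $A'=\Amp_{p,\varepsilon}(A)$.

\emph{Cleaning the work qubits.} Run $A'$, copy its flag, and run $A'^{-1}$. Up to an error $2\varepsilon$ in norm, this decides whether the optimal cost is at most $\theta$ and restores the work qubits. By binary search, $2^{\bigO(k)}$ such steps give the optimal cost. With this value of $\theta$, the only successful output is $\opt(Q,V)$, by uniqueness. We run $A'$, add its output bitwise to $z$, run $A'^{-1}$, and undo the binary search.

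Taking $\varepsilon=\eta\,2^{-\bigO(k)}$ makes the total error at most $\eta$, for any state of the register $z$. The register $(Q,V)$ is only read, so the same bound holds for superpositions of sub-instances. We control the whole circuit on $(Q,V)$ being a sub-instance with $q$ blocks. This is $\Opt_q$.

\emph{Complexity.} Since $q\leq\delta v$, the number of gates is at most
\[
K\,2^{1.6947v/2+c'(\delta v+k)}\log(2/\eta)
\]
for an absolute constant $c'$. We fix $\delta$ small enough and then $q_0$ large enough for the previous steps, and so that $c'(\delta+1/q_0)\leq10^{-4}$. As $k\leq v/q_0$, the bound is at most $K2^{1.695v/2}\log(2/\eta)$, which completes the induction.

The circuit $\Opt_q$ has $2^{\bigO(k)}$ qubits in addition to the shared ancillas of its recursive calls. The recursion has depth $\bigO(\log q)$, so the total is $2^{\bigO(k)}$.
\end{proof}

\section{Application to the scheduling literature}
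\label{sec:app}

It remains to check Property~\ref{prop:state} for specific problems. A \emph{regular min-sum criterion} is $\sum_jf_j(C_j)$, where $C_j$ is the completion time of job $j$ and each $f_j:\mathbb N\to\mathbb N$ is nondecreasing and computable in polynomial time. For such criteria, and for the makespan, it is enough to consider schedules in which each operation starts as early as the sequence allows. In the examples, transitions that are not listed cost $+\infty$, and $h=0$ unless stated otherwise.

\begin{example}[Single machine, $1|r_j,\tilde d_j|\sum f_j$]
The state is the time at which the machine becomes free, with $s_0=0$. It is either $0$ or of the form $r_j+x$ with $0\leq x\leq\sum_ip_i$, so $|\Sigma|\leq1+n(1+\sum_ip_i)$. We set $g(s,j,s')=f_j(s')$ when $s'=\max(s,r_j)+p_j\leq\tilde d_j$. This covers $1|\tilde d_j|\sum w_jC_j$, $1||\sum w_jT_j$, $1|r_j|\sum w_jU_j$ and $1|r_j|\sum w_jC_j$.
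\end{example}

\begin{example}[Unrelated parallel machines, $R||\sum f_j$]
The number of machines is part of the input, and we fill them one after another. A state $(i,s)$ gives the current machine and its load, starting from $(1,0)$. Job $j$ leads either to $(i,s+p_{ij})$ or to $(i',p_{i'j})$ for some $i'>i$. The cost is $f_j$ evaluated at the new load.
\end{example}

\begin{example}[Permutation flowshop with a fixed number $m$ of machines]
The state $(t_1,\dots,t_m)$ gives the times at which the machines become free, so $|\Sigma|\leq(1+\sum p_{ij})^m$. It is initially zero. Job $j$ leads to the state defined by $t'_1=t_1+p_{1j}$ and $t'_i=\max(t'_{i-1},t_i)+p_{ij}$ for $i\geq2$. For a regular min-sum criterion, this transition costs $f_j(t'_m)$. For the makespan, it costs $0$ and $h(t_1,\dots,t_m)=t_m$. This covers $F3||C_{\max}$.
\end{example}

Theorem~\ref{thm:main} now gives the following.

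\begin{corollary}
Let $N$ be the input length plus the sum of all processing times. Each problem in the three examples is solved by a bounded-error quantum algorithm in time $1.8^nN^{\bigO(1)}$ and space $N^{\bigO(1)}$, without QRAM. For the flowshop, the exponent of $N$ depends on $m$. If the processing times are polynomially bounded, the time is $\bigO^*(1.8^n)$ and the space is polynomial, for arbitrary weights, release dates, due dates and deadlines.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} also gives time $\bigO^*(1.8^n)$ and polynomial space for Set Cover on $n$ elements, with explicitly given sets of any size, and for the TSP with nonnegative integer distances. For Set Cover, the state is the set in use, $s_0$ is an extra state, and an element $j\in s'$ leads from $s$ to $s'$ at cost $1$ if $s'\neq s$ and $0$ otherwise. For the TSP, the jobs are the cities other than the starting city $s_0$, the state is the last city visited, and $h$ is the distance back to $s_0$.
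\end{remark}

\section{Conclusion}

Exponential memory is not needed for a quantum speed-up of State-based DPAS. Sampling optimal solutions of random sub-instances gives the base $1.8$ for a broad class of scheduling problems, in pseudo-polynomial space and without QRAM. We leave open whether the base $1.728$ can be reached in the same space, and whether the dependence on the processing times can be made polynomial in their bit length. Precedence constraints and the jobshop seem to need a further idea. There, redistributing jobs among some blocks may violate a constraint involving another block, so Lemma~\ref{lem:hered} no longer applies.

\appendix

\section{Useful bounds}
\label{app}

We use the following standard inequalities, for integers $a,b\geq0$, for $0<p<1$, and for $\alpha v$ an integer between $0$ and $v$:
\begin{equation}
\label{eq:binom}
\binom{a+b}{a}\leq p^{-a}(1-p)^{-b},\qquad
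\frac{2^{H(\alpha)v}}{v+1}\leq\binom{v}{\alpha v}\leq2^{H(\alpha)v}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:curves}]
Put $C=61/36$. By concavity of the logarithm,
\[
H(\alpha)+1.16(1-\alpha)\leq\log(1+2^{1.16})<1.694<C.
\]
Hence
\[
\omega(\alpha)=\sqrt{\frac{C-H(\alpha)}{1-\alpha}-1}
\]
is well defined and at least $0.4$. Define
\[
w=w(\gamma,\alpha)=\omega(\alpha)+\frac56\ln\frac{1-\gamma}{1-\alpha},\qquad
\Phi(\gamma,\alpha)=C-(1-\gamma)(1+w^2).
\]
This function is continuous, and differentiating gives $\kappa=1+\frac53w+w^2$. On the domain,
\[
0.4\leq w\leq\sqrt{C/0.615-1}+\tfrac56\ln(1/0.615)<2,
\]
which proves (b). Since $w$ is positive and decreases with $\gamma$, the derivative $\kappa$ also decreases with $\gamma$. So $\Phi$ is concave in $\gamma$.

For (a), the equality $\Phi(\alpha,\alpha)=H(\alpha)$ holds by the choice of $\omega$. From $H(0.385)<0.9615$ we get $\omega(0.385)>0.437$, and $\frac56\ln(1/0.615)>0.405$. Thus $\Phi(0,0.385)<25/36-0.842^2<-0.01$.

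For (c), we must show that $\sigma(\kappa)\leq1+w^2$. Let $p=2^{-\kappa}\leq1/2$ and $u=\frac12\ln\frac{1-p}{p}\geq0$. Then
\[
\kappa-\sigma(\kappa)=\frac{u}{\ln2},\qquad
\sigma(\kappa)=\log(2\cosh u)\leq1+\frac{u^2}{2\ln2}.
\]
If $\sigma(\kappa)>1+w^2$, the first relation gives $u<\frac53w\ln2$. The second then gives $\sigma(\kappa)\leq1+\frac{25\ln2}{18}w^2\leq1+w^2$, a contradiction.
\end{proof}

\end{document}
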